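# The gap of the Fourier space bound for optimization over finite groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kondor's branch–and–bound algorithm for the quadratic assignment problem bounds a function by the trace norms of its Fourier matrices, a device that is available on every finite group. We ask by what factor this bound can exceed the maximum modulus of the function, and how small a change of group can make that factor.

On the symmetric group $\mathbb S_n$, for assignment problems of fixed order $r$ with arbitrary coefficients, the worst case factor is $\Theta(n^{r-1/2})$. For complex functions carried by one irreducible representation of sufficiently large dimension $d$, it is at least $\sqrt d$ on every finite group, and $\sqrt d$ is the exact infimum. Rank one Fourier matrices can evade this barrier: on the real Clifford groups, where $d$ is a power of two, their worst case factor is $O(\sqrt{d/\log d})$.

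## 1 Introduction

Given a finite group $G$ and a function $f\colon G\to\mathbb C$, let $\widehat f(\rho)=\sum_g f(g)\rho(g)$, where $\rho$ ranges over the unitary irreducible representations (irreps) of $G$. The **trace–norm bound** is the inequality

$$\|f\|_\infty=\max_{g\in G}|f(g)|\;\le\;B(f)=\frac1{|G|}\sum_\rho d_\rho\,\|\widehat f(\rho)\|_1, \tag{1.1}$$

where $d_\rho$ is the dimension of $\rho$ and $\|\cdot\|_1$ is the sum of the singular values.

Kondor [10] made (1.1) the pruning rule of an algorithm for the quadratic assignment problem (QAP), whose objective is $f(\sigma)=\sum_{i\ne j}A_{\sigma(i),\sigma(j)}A'_{i,j}$. The bound is cheap there because only four Fourier matrices are non-zero [16], and the two large ones are **dyadic**, that is, of rank one. He points out that the method extends to higher order assignment problems and to every finite group, but assesses its accuracy only by experiment.

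We call $B(f)/\|f\|_\infty$ the **gap** of $f$. How large can the gap be on $\mathbb S_n$, and would some other group suit the method better? For an irrep $\rho$, let $\gamma(\rho)$ be the largest gap of a function whose transform vanishes away from $\rho$. Let $\gamma_1(\rho)$ be the same quantity when $\widehat f(\rho)$ is also required to be dyadic. We prove the following.

(a) For fixed $r$, the largest gap of an assignment objective of order $r$ with arbitrary coefficients is $\Theta(n^{r-1/2})$ (Theorem 4.1). In particular, it is $\Theta(n^{3/2})$ for Lawler's general form of the QAP [11], against $\Theta(n)$ for the two-matrix form above.

(b) For all sufficiently large $d$, every $d$–dimensional irrep of every finite group has $\gamma(\rho)\ge\sqrt d$, and no larger number can replace $\sqrt d$ (Theorem 5.1). The infimum is approached by groups of monomial matrices, over which optimization is a linear assignment problem.

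(c) When $d$ is a power of two, the real Clifford group has an irrep of dimension $d$ with $\gamma_1(\rho)\le\sqrt{6d/\log d}$ (Theorem 6.1). Thus (b) fails for dyadic matrices, by an unbounded factor.

**Related work** The quantity $B(f)$ is Eymard's Fourier algebra norm [5], and $\gamma(\rho)$ is the Sidon constant of $\{\rho\}$. It follows from Hutchinson's work [9] that $\gamma(\rho)\to\infty$ with $d$ on finite groups. The best rate that we know of is due to Breuillard and Pisier [3], whose estimate for random unitary matrices gives $\gamma(\rho)\ge c\sqrt{d/\log d}$. They also show that their estimate is sharp for random matrices, so (b) requires a different construction. Green [7] proved that finite orbits on the unit sphere have width $O(1/\sqrt{\log d})$, which gives $\gamma_1(\rho)\ge c\sqrt{\log d}$. We follow his division into imprimitive and primitive groups, and use his structure theorem for the latter. That theorem depends on the classification of finite simple groups.

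The commutative analog of (a) is that polynomials of degree $r$ on the Boolean cube have Sidon constant $\Theta(n^{(r-1)/2})$. This rests on the inequalities of Littlewood [12] and of Bohnenblust and Hille [2]; see [4]. We use their mixed norm inequality as one ingredient. Barvinok [1] estimates the maxima of assignment objectives by moments instead of trace norms. Moments of Clifford orbits are described in [8], but our proof of (c) is modeled on Pólya's characterization of the Gaussian [14].

## 2 Fourier matrices and the gap

Write $\langle X,Y\rangle=\operatorname{tr}(XY^\dagger)$, and let $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ be the Frobenius and operator norms. Averages over a finite set are denoted $\mathbb E$, and logarithms are natural. The facts that we quote from representation theory are stated in Appendix A.

With $M_\rho=d_\rho\widehat f(\rho)/|G|$, Fourier inversion and Parseval's identity give

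$$f(g)=\sum_\rho\langle M_\rho,\rho(g)\rangle,\qquad B(f)=\sum_\rho\|M_\rho\|_1,\qquad \mathbb E|f|^2=\sum_\rho\frac{\|M_\rho\|_F^2}{d_\rho}. \tag{2.2}$$

In particular,

$$\gamma(\rho)=\max_{M\ne0}\ \frac{\|M\|_1}{\max_g|\langle M,\rho(g)\rangle|}.$$

**Proposition 2.1.** *If $M_\rho$ has rank $k$, then $\|M_\rho\|_1\le(k\,d_\rho\,\mathbb E|f|^2)^{1/2}$. Hence $\gamma(\rho)\le d_\rho$ and $\gamma_1(\rho)\le\sqrt{d_\rho}$.*

*Proof.* Combine $\|M_\rho\|_1\le\sqrt k\,\|M_\rho\|_F$ with (2.2). ■

To improve on this we use linear assignment. Let $s$ and $z$ be non-negative square matrices, with all row and column sums of $z$ at most one. Then $z$ is dominated entrywise by a doubly stochastic matrix, so by Birkhoff's theorem

$$\sum_{a,i}s_{a,i}\,z_{a,i}\le\max_\tau\sum_i s_{\tau(i),i}, \tag{2.3}$$

where $\tau$ ranges over permutations.

**Proposition 2.2.** *For $q\ge3$, the group of $d\times d$ monomial matrices whose non-zero entries are $q$th roots of unity has $\gamma\le\sqrt d/\cos(\pi/q)$ in its defining representation.*

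*Proof.* Choose a unitary $U$ with $\|M\|_1=\langle M,U\rangle$. By Cauchy–Schwarz, $z_{a,i}=|U_{a,i}|/\sqrt d$ has row and column sums at most one. By (2.3), some $\tau$ satisfies $\sum_i|M_{\tau(i),i}|\ge\|M\|_1/\sqrt d$. Now round the phase of each $M_{\tau(i),i}$ to the nearest $q$th root of unity. ■

## 3 A trace–norm inequality for signed permutations

Our first goal is a higher order version of Proposition 2.2. Fix $r\ge1$ and $m\ge4r$. The symbols $C_r$ and $c_r$ denote positive constants that depend only on $r$ and may change from line to line. We write $(m)_q=m(m-1)\cdots(m-q+1)$.

Let $\Omega$ be the set of $r$–tuples of distinct elements of $\{1,\dots,m\}$, and let $H$ be the group of signed permutations $(\tau,\epsilon)$, where $\tau\in\mathbb S_m$ and $\epsilon\in\{\pm1\}^m$. A matrix $D\in\mathbb C^{\Omega\times\Omega}$ defines a function on $H$,

$$g_D(\tau,\epsilon)=\sum_{\mathbf i\in\Omega}D_{\tau\mathbf i,\mathbf i}\;\epsilon_{i_1}\cdots\epsilon_{i_r}.$$

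We call $D$ **exchangeable** if $D_{\kappa\mathbf a,\kappa\mathbf i}=D_{\mathbf a,\mathbf i}$ for every reordering $\kappa$ of the $r$ positions. We split off the first entry of a tuple by writing $\mathbf i=(i,\mathbf j)$ and $\mathbf a=(a,\mathbf b)$.

**Proposition 3.1.** *(cf. [12][2]) If $D$ is exchangeable, then for every $\tau\in\mathbb S_m$,*

$$\sum_i\Big(\sum_{\mathbf j}|D_{\tau(i,\mathbf j),(i,\mathbf j)}|^2\Big)^{1/2}\le C_r\|g_D\|_\infty.$$

*Proof.* The polynomial $g_D(\tau,\cdot)$ is affine in each variable, so it is bounded by $\|g_D\|_\infty$ on $[-1,1]^m$. By polarization, the symmetric form $\sum_{\mathbf i}D_{\tau\mathbf i,\mathbf i}\,x^1_{i_1}\cdots x^r_{i_r}$ is bounded by $(r^r/r!)\|g_D\|_\infty$ on sign vectors. Write this form as $\sum_i x^1_iy_i$. A suitable $x^1$ makes its modulus at least $\frac12\sum_i|y_i|$. Finally, average over independent random sign vectors $x^2,\dots,x^r$. Khintchine's inequality, applied $r-1$ times, shows that $\mathbb E|y_i|$ is at least $c_r$ times the $i$th term on the left. ■

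For $r>1$, the assignment in (2.3) can no longer be chosen in advance. We fix half of the permutation at random, and then choose the other half in response.

**Proposition 3.2.** *If $D$ is exchangeable, then $\|D\|_1\le C_r\,m^{r-1/2}\|g_D\|_\infty$.*

*Proof.* Choose a unitary $U$ with $\|D\|_1=\langle D,U\rangle$. Let $X$ be a uniformly random partial permutation of $\{1,\dots,m\}$ with a domain of size $k=\lfloor m/2\rfloor$. Call a source $i$ *free* if it is outside the domain of $X$, and a target $a$ *free* if it is outside the range. For free $a$ and $i$, put

$$s_{a,i}=\Big(\sum_{\mathbf j}|D_{(a,X\mathbf j),(i,\mathbf j)}|^2\Big)^{1/2},\qquad t_{a,i}=\Big(\sum_{\mathbf j}|U_{(a,X\mathbf j),(i,\mathbf j)}|^2\Big)^{1/2},$$

where $\mathbf j$ ranges over the $(r-1)$–tuples of distinct elements of the domain. Every bijection $\tau$ from free sources to free targets completes $X$ to a permutation. Proposition 3.1 therefore gives $\sum_i s_{\tau(i),i}\le C_r\|g_D\|_\infty$.

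Set $K=4r^{r-1}$. Call a free source $i$ *light* if $\sum_a t_{a,i}^2\le K$, and define light targets in the same way. Let $z_{a,i}=t_{a,i}/\sqrt{Km}$ when both indices are light, and $z_{a,i}=0$ otherwise. The row and column sums of $z$ are at most one. By Cauchy–Schwarz and (2.3),

$$\sum_{a,i\ \rm light}\ \sum_{\mathbf j}|D_{(a,X\mathbf j),(i,\mathbf j)}|\,|U_{(a,X\mathbf j),(i,\mathbf j)}|\le\sum_{a,i\ \rm light}s_{a,i}t_{a,i}\le C_r\sqrt m\,\|g_D\|_\infty. \tag{3.4}$$

We claim that each entry $((a,\mathbf b),(i,\mathbf j))$ occurs on the left with probability at least $c_rm^{1-r}$. Let $F$ be the event that $X\mathbf j=\mathbf b$ and that $i$ and $a$ are free. Choosing first the domain and then the images, we find

$$\Pr(F)=\frac{(k)_{r-1}(m-k)}{(m)_r}\cdot\frac1{(m)_{r-1}}\cdot\frac{m-k}{m-r+1}\ge c_r\,m^{1-r}.$$

Given $F$, the rest of $X$ is a uniformly random partial bijection of size $k-r+1$ between the remaining $m-r$ sources and $m-r$ targets. Suppose that $\mathbf j'$ avoids $i$ and has exactly $q$ entries outside $\mathbf j$. Then $\Pr(X\mathbf j'=\mathbf b'\mid F)\le1/(m-r)_q$ for every $\mathbf b'$. There are at most $\binom{r-1}q(r-1)^{r-1-q}(m-r)_q$ such tuples $\mathbf j'$, and each column $(i,\mathbf j')$ of $U$ is a unit vector. Hence

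$$\mathbb E\Big[\sum_{a'}t_{a',i}^2\ \Big|\ F\Big]\le\sum_{q=0}^{r-1}\binom{r-1}q(r-1)^{r-1-q}=r^{r-1}.$$

By Markov's inequality, $i$ fails to be light with conditional probability at most $1/4$. The same argument, with $X^{-1}$ and the rows of $U$, applies to $a$. This proves the claim.

Taking expectations in (3.4) now gives $\sum_{\mathbf a,\mathbf i}|D_{\mathbf a,\mathbf i}||U_{\mathbf a,\mathbf i}|\le C_rm^{r-1/2}\|g_D\|_\infty$, and the left side is at least $\|D\|_1$. ■

## 4 The gap on the symmetric group

An **assignment objective of order $r$** is a function

$$f(\sigma)=\sum_{i_1,\dots,i_r=1}^n c\big(i_1,\dots,i_r;\,\sigma(i_1),\dots,\sigma(i_r)\big)$$

with arbitrary complex coefficients. Equivalently, it is a linear combination of the entries of $R(\sigma)=P_\sigma^{\otimes r}$, where $P_\sigma$ is the permutation matrix of $\sigma$. We assume that $n\ge8r$.

Decompose $R=\bigoplus_\lambda\rho_\lambda\otimes I_{k_\lambda}$, where $\lambda$ ranges over the partitions with $\lambda_1\ge n-r$. Let $\mathcal A$ be the algebra spanned by $R(\mathbb S_n)$. The matrix $M=\bigoplus_\lambda M_\lambda\otimes I_{k_\lambda}/k_\lambda$ lies in $\mathcal A$ and satisfies

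$$f(\sigma)=\langle M,R(\sigma)\rangle,\qquad B(f)=\|M\|_1. \tag{4.5}$$

Put $m=\lfloor n/2\rfloor$ and $v_i=(e_{2i-1}-e_{2i})/\sqrt2$. We embed $H$ in $\mathbb S_n$ as the group preserving the family of pairs $\{2i-1,2i\}$, so that $(\tau,\epsilon)$ sends $v_i$ to $\epsilon_iv_{\tau(i)}$. Let $\Pi$ be the orthogonal projection onto the span of the tensors $v_{i_1}\otimes\cdots\otimes v_{i_r}$ with $\mathbf i\in\Omega$. We identify operators on this span with $\Omega\times\Omega$ matrices.

The sign changes fix every vector orthogonal to all the $v_i$. Consequently they act in $R$ by characters $\prod_{i\in S}\epsilon_i$ with $|S|\le r$, and $\Pi$ is the sum of the isotypic projections with $|S|=r$. In particular, $\Pi\in\mathcal A$, and $\Pi$ commutes with $R(H)$.

**Proposition 4.1.** *Every assignment objective of order $r$ satisfies $B(f)\le C_r\,n^{r-1/2}\|f\|_\infty$.*

*Proof.* For $\alpha,\beta\in\mathbb S_n$, let $D=\Pi R(\alpha)^\top MR(\beta)\Pi$. This matrix lies in $\mathcal A$, so it commutes with permutations of the tensor factors and is exchangeable.

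For fixed $\tau$, the function $f(\alpha(\tau,\epsilon)\beta^{-1})$ is a multilinear polynomial $p(\epsilon)$ of degree at most $r$, and its part of degree $r$ is $g_D(\tau,\epsilon)$. For each sign vector $\epsilon$, the polynomial $t\mapsto p(t\epsilon)$ is bounded by $\|f\|_\infty$ on $[-1,1]$. Chebyshev's bound on its coefficient of $t^r$ gives $\|g_D\|_\infty\le2^{r-1}\|f\|_\infty$. By Proposition 3.2, $\|D\|_1\le C_rn^{r-1/2}\|f\|_\infty$.

By Schur's lemma, $T=\mathbb E_\alpha R(\alpha)\Pi R(\alpha)^\top$ acts on $\rho_\lambda$ as a scalar $\theta_\lambda$, namely the rank of $\Pi$ on $\rho_\lambda$ divided by $d_\lambda$. Since $TMT$ is the average of $R(\alpha)DR(\beta)^\top$ over $\alpha$ and $\beta$,

$$\sum_\lambda\theta_\lambda^2\,\|M_\lambda\|_1=\|TMT\|_1\le C_r\,n^{r-1/2}\|f\|_\infty. \tag{4.6}$$

Suppose that $\lambda_1=n-r$. We can build $\lambda$ from the single row $(n-2r)$ in $r$ steps, each adding one box to the first row and one to a lower row. By Pieri's rule, $\rho_\lambda$ contains the character $\epsilon_1\cdots\epsilon_r$ of the sign changes, and hence all $\binom mr$ of its conjugates. As $d_\lambda\le n^r$, we get $\theta_\lambda\ge\binom mr/n^r\ge c_r$. Thus (4.6) bounds the contribution of these $\lambda$.

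There are at most $C_r$ other partitions in the band, and they have $d_\lambda\le n^{r-1}$. By Proposition 2.1, each contributes at most $n^{r-1}\|f\|_\infty$. ■

The same subgroup gives lower bounds.

**Proposition 4.2.** *For every assignment objective $f$ of order $r$ and every non-zero $N\in\mathbb R^{\Omega\times\Omega}$,*

$$B(f)\ge\frac{(m)_r}{r!\,\|N\|_{\rm op}}\ \big|\mathbb E_{h\in H}\,f(h)g_N(h)\big|.$$

*Proof.* By (4.5), the average equals $\langle M,Y\rangle$, where $Y=\mathbb E_h\,g_N(h)R(h)$. Averaging over the signs shows that $Y=\Pi Y\Pi$, and then averaging over $\tau$ gives

$$Y_{\mathbf a,\mathbf i}=\frac1{(m)_r}\sum_\kappa N_{\kappa\mathbf a,\kappa\mathbf i}.$$

Hence $\|Y\|_{\rm op}\le r!\|N\|_{\rm op}/(m)_r$. Finally, $|\langle M,Y\rangle|\le\|M\|_1\|Y\|_{\rm op}$. ■

Applying this to a function that follows pointers gives our first main result.

**Theorem 4.1.** *For fixed $r\ge1$, the largest gap of an assignment objective of order $r$ on $\mathbb S_n$ is $\Theta(n^{r-1/2})$. This order is attained by a function with values $\pm1$.*

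*Proof.* The upper bound is Proposition 4.1. For the lower bound, let $s(x)=(-1)^{x+1}$ and define

$$i_1=1,\qquad x_t=\sigma(2i_t-1),\qquad i_{t+1}=\lceil x_t/2\rceil,\qquad f(\sigma)=s(x_1)\cdots s(x_r).$$

Summing over the possible values of $x_1,\dots,x_r$ exhibits $f$ as an assignment objective of order $r$. On $H$ it equals $\epsilon_1\epsilon_{\tau(1)}\cdots\epsilon_{\tau^{r-1}(1)}$.

Let $N_{\mathbf a,\mathbf i}=1$ if $\mathbf i=(1,a_1,\dots,a_{r-1})$, and $0$ otherwise. Each row of $N$ has at most one non-zero entry and each column has at most $m$, so $\|N\|_{\rm op}\le\sqrt m$. We have $g_N=f$ when the cycle of $\tau$ through $1$ has length at least $r$, and $g_N=0$ otherwise. Thus $\mathbb E fg_N=(m-r+1)/m\ge1/2$, and Proposition 4.2 gives $B(f)\ge c_rn^{r-1/2}$. ■

**Corollary 4.1.** *The largest gap is $\Theta(n^{3/2})$ for Lawler's QAP, and $\Theta(n)$ for the two-matrix QAP of [10].*

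*Proof.* The first claim is the case $r=2$. In the two-matrix case the frequencies $(n-2,2)$ and $(n-2,1,1)$ are dyadic [10, Proposition 3.2], so Proposition 2.1 gives $B(f)\le3n\|f\|_\infty$.

Conversely, $f(\sigma)=1+s(\sigma(1))s(\sigma(3))$ is a two-matrix objective with non-negative matrices. Let $N$ have ones in the column $(1,2)$ and zeros elsewhere. Then $g_N=\epsilon_1\epsilon_2$ and $\|N\|_{\rm op}=\sqrt{(m)_2}$, so $B(f)\ge\frac12\sqrt{(m)_2}$, while $\|f\|_\infty=2$. ■

## 5 The gap on an arbitrary finite group

We now show that in high dimension no finite group improves on the limit $\sqrt d$ of Proposition 2.2. Small groups are handled by a random matrix, as in [3].

**Proposition 5.1.** *If $\rho$ has dimension $d$ and $\rho(G)$ has $N$ elements modulo scalars, then*

$$\gamma(\rho)\ge\frac d{\sqrt{2(1+\log N)}},\qquad \gamma_1(\rho)\ge\sqrt{\frac d{1+\log N}}.$$

*Proof.* Let $M$ have independent standard complex Gaussian entries. Then $\mathbb E\operatorname{tr}MM^\dagger=d^2$ and $\mathbb E\operatorname{tr}(MM^\dagger)^2=2d^3$, so Hölder's inequality gives $\mathbb E\|M\|_1\ge d^{3/2}/\sqrt2$. Each $|\langle M,\rho(g)\rangle|^2/d$ is exponential with mean one. The expected maximum of $N$ such variables is at most $\int_0^\infty\min(1,Ne^{-t})\,dt=1+\log N$. This proves the first bound.

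For the second, keep only the first column of $M$. Then $\mathbb E\|M\|_1^2=d$ and $\mathbb E\max_g|\langle M,\rho(g)\rangle|^2\le1+\log N$. ■

For large groups we use an explicit matrix built from a harmonic tight frame. It works against all block permutation matrices at once, whatever their unitary blocks.

**Proposition 5.2.** *Let $1\le b\le k$. There is a matrix $M_{k,b}$ on $\mathbb C^k\otimes\mathbb C^b$ with $\|M_{k,b}\|_1=\sqrt{kb}$, such that $|\langle M_{k,b},U\rangle|\le1$ for every unitary $U$ that permutes the subspaces $e_j\otimes\mathbb C^b$.*

*Proof.* With $\omega=e^{2\pi\mathrm i/k}$, put $w_j=b^{-1/2}(\omega^j,\omega^{2j},\dots,\omega^{bj})^\top$. These are unit vectors, and $\sum_{j=1}^kw_jw_j^\dagger=(k/b)I$. Fix a unit vector $y\in\mathbb C^b$ and let

$$M_{k,b}=\sum_{j=1}^k e_je_1^\top\otimes yw_j^\dagger. \tag{5.7}$$

Then $M_{k,b}^\dagger M_{k,b}=e_1e_1^\top\otimes(k/b)I$, so the trace norm is $b\sqrt{k/b}$. The first block column of $U$ has a single non-zero block $u$, say in row $j$, and $u$ is unitary. Hence $|\langle M_{k,b},U\rangle|=|\langle yw_j^\dagger,u\rangle|\le1$. ■

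**Proposition 5.3.** *There is an absolute constant $d_1$ such that every primitive irrep of a finite group with dimension $d\ge d_1$ has $\gamma(\rho)\ge\sqrt d$.*

*Proof.* Identify $G$ with its image. If it has fewer than $e^{d/\log d}$ elements modulo scalars, Proposition 5.1 suffices. Otherwise, by Green's theorem (Appendix A), $G$ has a normal subgroup isomorphic to the alternating group $\mathbb A_n$, with $n\ge cd/\log^4d$.

The isotypic components of this subgroup are permuted by $G$, so by primitivity there is only one. The corresponding irrep of $\mathbb A_n$ is non-trivial and has dimension at most $d<n(n-3)/4$. It is therefore the standard representation $W=\mathbf 1^\perp\subset\mathbb C^n$. Thus $\mathbb C^d=W\otimes\mathbb C^b$, where $d=(n-1)b$ and $b<n$.

Conjugation by $g\in G$ acts on $\mathbb A_n$ as conjugation by some $\sigma\in\mathbb S_n$. By Schur's lemma, $g$ is the restriction to $W\otimes\mathbb C^b$ of $P_\sigma\otimes u$ for some unitary $u$.

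Let $Q$ be the orthogonal projection onto $W\otimes\mathbb C^b$. Since $b<n$, the vectors $w_j$ in (5.7), with $k=n$, sum to zero. Hence $QM_{n,b}=M_{n,b}$, and $M=M_{n,b}Q$ is an operator on $W\otimes\mathbb C^b$. Passing from $M_{n,b}$ to $M$ replaces $e_1$ in the factor $e_1^\top$ of (5.7) by its projection onto $W$, which has length $\sqrt{1-1/n}$. Therefore

$$\|M\|_1=\sqrt{1-1/n}\,\sqrt{nb}=\sqrt d.$$

Finally, $Q$ commutes with $P_\sigma\otimes u$, so $|\langle M,g\rangle|=|\langle M_{n,b},P_\sigma\otimes u\rangle|\le1$. ■

Together, these propositions give our second main result.

**Theorem 5.1.** *There is an absolute constant $d_0$ such that for every $d\ge d_0$,*

$$\inf_\rho\gamma(\rho)=\sqrt d,$$

*where $\rho$ ranges over all $d$–dimensional irreps of all finite groups.*

*Proof.* Letting $q\to\infty$ in Proposition 2.2 shows that the infimum is at most $\sqrt d$.

Conversely, let $d\ge d_1^2$. Write $\mathbb C^d=V_1\oplus\cdots\oplus V_k$, where the $V_j$ are orthogonal subspaces of dimension $b$, permuted transitively by $G$, and the stabilizer of $V_1$ acts on it by a primitive irrep $\rho'$. We allow $k=1$. If $b\le k$, Proposition 5.2 gives $\gamma(\rho)\ge\sqrt{kb}=\sqrt d$.

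If $b>k$, then $b>\sqrt d\ge d_1$. By Proposition 5.3, there is a matrix $M'$ with $\|M'\|_1\ge\sqrt b$ and $|\langle M',\rho'(h)\rangle|\le1$ for all $h$. Identify each $V_j$ with $V_1$ by means of an element of $G$. The only non-zero block in the first block column of $\rho(g)$ is then of the form $\rho'(h)$. The matrix $M=\sum_je_je_1^\top\otimes M'$ therefore satisfies $|\langle M,\rho(g)\rangle|\le1$, and $\|M\|_1=\sqrt k\,\|M'\|_1\ge\sqrt d$. ■

Some restriction on $d$ is necessary. The convex hull of the binary icosahedral group in $SU(2)$ is the 600–cell, whose inradius exceeds $0.92$. Since $\|M\|_1=\max_{u\in SU(2)}|\langle M,u\rangle|$, this group has $\gamma<1.09<\sqrt2$.

When $\rho$ has real matrices, as the irreps in [10] do, either the real or the imaginary part of an extremal $M$ defines a real objective with gap at least $\gamma(\rho)/2$.

## 6 Dyadic Fourier matrices

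For $b=1$ the matrix (5.7) is dyadic. Hence $\gamma_1=\sqrt d$ for every monomial irrep, and likewise for the standard representation of $\mathbb S_n$. These irreps carry a function of constant modulus, for which Proposition 2.1 is an equality. We now exhibit irreps that carry no function even approximately so flat.

Let $d=2^m$, and index the coordinates by $y\in\mathbb F_2^m$. For $p=(x,z)\in\mathbb F_2^{2m}$, define the real Pauli matrix $S_p$ by $S_pe_y=(-1)^{z\cdot y}e_{y+x}$, and put $\nu(p)=x\cdot z$. These matrices form a basis of $\mathbb C^{d\times d}$, any two of them commute or anticommute, and

$$S_pS_q=\pm S_{p+q},\qquad S_p^2=(-1)^{\nu(p)}I.$$

The **real Clifford group** $\mathcal C$ is the normalizer of $\{\pm S_p\}$ in the orthogonal group. It contains the $S_p$, so it acts irreducibly on $\mathbb C^d$. An element is determined up to sign by its action on $2m$ generators, so $|\mathcal C|\le2(2d^2)^{2m}$.

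If $\nu(q)=1$, then $J=\pm S_q$ satisfies $J^\top=-J$, and $(I+J)/\sqrt2$ is orthogonal. Conjugation by this matrix sends each $S_p$ to $S_p$ or $JS_p$, so it belongs to $\mathcal C$. Consequently, for $f(g)=\langle M,g\rangle$ and uniformly random $g\in\mathcal C$,

$$\frac{f(g)\pm f(S_qg)}{\sqrt2}\quad\text{has the same distribution as}\quad f(g). \tag{6.8}$$

If the two summands were independent, (6.8) would force $f(g)$ to be Gaussian [14]. The following one-sided substitute for independence is enough.

**Proposition 6.1.** *Let $M$ be real and $f(g)=\langle M,g\rangle$. Put $K=\|f\|_\infty$, $L(t)=\mathbb E\cosh(tf)$ and $\eta(t)=(\cosh(tK)-1)/(d-1)$. If $\eta(t)\le1$, then*

$$L(\sqrt2\,t)\ge L(t)^{2-\eta(t)}.$$

*Proof.* Let $h_g(p)=\cosh(tf(S_pg))$. Apply (6.8) with both signs, use the addition formula for $\cosh$, and replace $g$ by $S_pg$. This gives

$$L(\sqrt2\,t)=\mathbb E_g\,\mathbb E_{p,q}\ h_g(p)\,h_g(p+q),$$

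where $p$ is uniform on $\mathbb F_2^{2m}$ and $q$ is uniform on $\{\nu=1\}$.

For every character $\chi$ of $\mathbb F_2^{2m}$, summing first over $x$ shows that $\sum_q(-1)^{\nu(q)}\chi(q)=\pm d$, with the plus sign for $\chi=1$. Thus $\{\nu=1\}$ has $d(d-1)/2$ elements, and each non-trivial character has mean $\pm1/(d-1)$ on it. Let $\mu_g$ be the mean of $h_g$. Expanding $h_g$ in characters,

$$\mathbb E_{p,q}\ h_g(p)h_g(p+q)\ge\mu_g^2-\frac{\operatorname{Var}h_g}{d-1}.$$

Since $1\le h_g\le\cosh(tK)$, we have $\operatorname{Var}h_g\le\mathbb E_p(h_g-1)^2\le(\cosh(tK)-1)(\mu_g-1)$.

Now average over $g$, writing $L=L(t)=\mathbb E_g\mu_g\ge1$ and $\eta=\eta(t)$. By Jensen's inequality and the weighted AM–GM inequality,

$$L(\sqrt2\,t)\ge L^2-\eta(L-1)\ge(1-\eta)L^2+\eta L\ge L^{2-\eta}.\qquad■$$

Iterating this inequality gives our third main result.

**Theorem 6.1.** *Let $d=2^m\ge2$. For every $M\in\mathbb C^{d\times d}$, the function $f(g)=\langle M,g\rangle$ on $\mathcal C$ satisfies*

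$$\|f\|_\infty^2\ge\tfrac16\log d\cdot\mathbb E|f|^2.$$

*If $M$ has rank $k\ge1$, the gap of $f$ is therefore at most $\sqrt{6kd/\log d}$.*

*Proof.* First let $M$ be real, scaled so that $\mathbb Ef^2=1$. The function $\varphi(t)=t^{-2}\log L(t)$ tends to $1/2$ as $t\to0$. By Proposition 6.1, $\varphi(\sqrt2\,t)\ge(1-\eta(t)/2)\,\varphi(t)$ whenever $\eta(t)\le1$.

Let $t_j=2^{-j/2}(\log d)/K$. Then $\eta(t_0)=(d-1)/(2d)<1/2$. Since $(\cosh x-1)/x^2$ increases for $x>0$, we get $\eta(t_j)\le2^{-j-1}$. Hence

$$\varphi(\sqrt2\,t_0)\ge\frac12\prod_{j\ge0}\big(1-2^{-j-2}\big)\ge\frac14.$$

On the other hand, $L(t)\le e^{tK}$ for $t\ge0$, so $\varphi(\sqrt2\,t_0)\le K^2/(\sqrt2\log d)$. It follows that $K^2\ge\frac13\log d$.

For complex $M$, apply this to whichever of the real and imaginary parts of $f$ carries at least half of $\mathbb E|f|^2$. The claim about the gap follows from Proposition 2.1. ■

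**Corollary 6.1.** *For $d=2^m\ge2$ and any unit vectors $u,v\in\mathbb C^d$, some $g\in\mathcal C$ satisfies $|u^\dagger gv|^2\ge(\log d)/(6d)$.*

*Proof.* Take $M=uv^\dagger$, for which $\mathbb E|f|^2=1/d$. ■

With $v=e_0$, the corollary says that every pure state of $m$ qubits has squared overlap $\Omega(m2^{-m})$ with some stabilizer state. Averaging gives $2^{-m}$, and for random states the largest squared overlap is $O(m^22^{-m})$ [13]. We know of no earlier bound, valid for all states, that improves the order $2^{-m}$.

## 7 Conclusions

We have measured the loss in the trace–norm bound in three settings. (1) For general assignment problems of fixed order $r$, the worst case gap is $\Theta(n^{r-1/2})$. (2) For one irrep of large dimension $d$, the infimum of the worst case gap over all finite groups is exactly $\sqrt d$. (3) For dyadic matrices, the real Clifford groups do better than this by a factor of order at least $\sqrt{\log d}$.

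Three points remain unresolved. We have not made $d_0$ explicit. For a single frequency $\lambda$ of $\mathbb S_n$ with $\lambda_1=n-r$ and fixed $r\ge2$, Propositions 4.1 and 5.1 determine $\gamma(\rho_\lambda)$ only to within a factor of $O(\sqrt{\log n})$. Finally, Proposition 5.1 and Theorem 6.1 place the dyadic gap of $\mathcal C$ between the orders $\sqrt d/\log d$ and $\sqrt{d/\log d}$, and we do not know its exact order.

## 8 Appendix A: Facts from representation theory

**Tensor powers.** The irreps of $\mathbb S_n$ occurring in $(\mathbb C^n)^{\otimes r}$ are exactly the $\rho_\lambda$ with $\lambda_1\ge n-r$. This follows from the branching rule [17], and it implies $d_\lambda\le n^{n-\lambda_1}$.

**Pieri's rule.** The restriction of $\rho_\lambda$ to $\mathbb S_{n-2}\times\mathbb S_2$ contains $\rho_\mu\otimes\mathrm{sgn}$ if and only if $\lambda$ is obtained from $\mu$ by adding two boxes in different rows [17].

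**Primitivity.** A representation is **primitive** if its space is not the direct sum of two or more non-zero subspaces permuted by the group. The space of any unitary irrep of a finite group is an orthogonal sum of one or more subspaces, permuted transitively, such that the stabilizer of each acts on it primitively [7, Section 2].

**Green's theorem** [7, Proposition 4.2]. There is a constant $c>0$ such that the following holds for all sufficiently large $d$. If a finite primitive subgroup of $U(d)$ has at least $e^{d/\log d}$ elements modulo scalars, then it has a normal subgroup isomorphic to $\mathbb A_n$ for some $n\ge cd/\log^4d$.

**Alternating groups.** For $n\ge12$, the only non-trivial irrep of $\mathbb A_n$ of dimension less than $n(n-3)/4$ is the standard one, of dimension $n-1$ ([15]; see also [6, Lemma 15]). For $n\ge7$, every automorphism of $\mathbb A_n$ is conjugation by an element of $\mathbb S_n$.
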